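# Directional p-Median in Four Dimensions is Quasi-NP-Hard to Approximate within $2^{(\log n)^{1/2-\gamma}}$, and the Exponent 1/2 is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directional p-median problem, $n$ demand points in $d$-space are served by $p$ supply points at minimum total rectilinear distance, and a supply point may serve only points that it dominates in every coordinate. Jackson and Stallmann [14] proved the problem NP-hard in the plane and left its approximability open. We give a polynomial-time algorithm with ratio $d\cdot 2^{O(\sqrt{\log n\log\log n})}$ in every dimension. For every fixed $d\ge4$ the square root is best possible: no polynomial-time algorithm has ratio $2^{(\log n)^{1/2-\gamma}}$, for any $\gamma>0$, unless NP has quasi-polynomial algorithms, and none has a constant ratio unless P = NP. In the plane, by contrast, we achieve ratio $1+\varepsilon$ in time $n^{O(\log\log n)}$ for every fixed $\varepsilon>0$. Demand points are unweighted, and neither algorithm uses more than $p$ supply points.

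## 1 Introduction

A p-median problem asks for $p$ supply points that minimize the total distance from $n$ demand points to the supply points serving them. In the *directional* version, a supply point must be at least as large as each of its demand points in every coordinate. This models a provider who offers $p$ levels of service, each described by $d$ parameters such as rate and burst size. Every request is rounded up to an offered level, and the objective is the total amount over-provided.

The one-dimensional problem is solvable in polynomial time. Jackson and Stallmann [14], adapting a reduction of Megiddo and Supowit [16], showed that it is NP-hard for $d\ge2$. They reported good approximations in experiments (see also [13]) and asked to what extent polynomial approximation algorithms exist. We know of no earlier approximation guarantee for $d\geq 2$ that is sub-polynomial in $n$ and respects the bound $p$, and of no earlier super-constant lower bound.

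The non-directional problem is well understood. It has polynomial-time approximation schemes in the plane [3] and in every fixed dimension [8]; see [9] for nearly optimal running times in the Euclidean case. It has a constant-factor approximation in every metric space [6], and a recent preprint places the threshold there at $1+2/e$ [17]. One might therefore expect at least a constant ratio for the directional problem in fixed dimension.

We show that this fails from four dimensions on, unless P = NP. Moreover, if NP has no quasi-polynomial algorithms, the threshold for polynomial-time approximation in every fixed dimension $d\ge4$ is
$$2^{(\log n)^{1/2\pm o(1)}}.$$
The plane behaves very differently: it has an approximation scheme with running time $n^{O(\log\log n)}$.

Several of our tools have precedents. The lower bound amplifies a constant gap by self-composition, as Karger, Motwani and Ramkumar [15] did for longest paths. Its base gadget is a representation of a graph by slabs, in the spirit of Chan and Grant [4]. The general algorithm removes supply points one at a time, like the reverse greedy algorithm analyzed by Chrobak, Kenyon and Young [7], and nests greedy covering steps to a bounded depth, as is done for directed Steiner trees [5]. The planar scheme uses shifted quadtrees [3] and exponential grids [10]. The new ingredient is a chain reaction specific to directional distances. Moving one supply point upward displaces its nearby demand points, which forces other supply points to move upward on a smaller scale. The lower bound constructs such chains, and the general algorithm estimates their cost.

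Section 2 states the problem and the theorems. Sections 3, 4 and 5 describe the three constructions. Section 6 sketches the proofs, and Section 7 gives them in full.

## 2 Approximating the directional p-median

We write $x\le s$, and say that $s$ *dominates* $x$, if the inequality holds in every coordinate. The all-ones vector is $\mathbf 1$, and $\log$ has base 2. Let
$$D(x,s)=\begin{cases}\|s-x\|_1&\text{if }x\le s,\\ \infty&\text{otherwise.}\end{cases}$$

**Problem (DPM$d$).** *Given a list $X$ of $n$ points in $\mathbb Q^d$ and an integer $p\ge1$, find a set $S$ of at most $p$ points that minimizes $\sum_{x\in X}\min_{s\in S}D(x,s)$.*

The minimum is denoted OPT. Points may be repeated, and every copy counts toward $n$.

**Theorem 1.** *Fix $d\ge4$. Even when the demand points are distinct, DPM$d$ has no polynomial-time approximation algorithm with*

*(a) constant ratio, unless* P = NP*;*

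*(b) ratio $2^{(\log n)^{1/2-\gamma}}$ for a constant $\gamma>0$, unless every problem in* NP *has a deterministic quasi-polynomial algorithm;*

*(c) ratio $2^{c\sqrt{\log n/\log\log n}}$, for a certain constant $c>0$, unless the Exponential Time Hypothesis [12] fails.*

**Theorem 2.** *DPM$d$ has a deterministic polynomial-time approximation algorithm with ratio $d\cdot2^{O(\sqrt{\log n\log\log n})}$, even when $d$ is part of the input.*

**Theorem 3.** *For every fixed $\varepsilon>0$, DPM2 has a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is $n^{O(\log\log n)}$ times a polynomial in the input length.*

A *cluster* is the set of demand points served by one supply point, and the best supply point for a cluster is its coordinatewise maximum. If $X$ has at most $p$ distinct points, then OPT $=0$. Otherwise OPT lies between the smallest positive coordinate difference in $X$ and $dn$ times the largest. Both algorithms try the polynomially many relevant powers of two and keep the best solution found. We may thus assume that they know a number $B$ with
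$$B\le \mathrm{OPT}\le 2B .$$

Theorem 1 is proved by reduction from vertex cover. Table 1 lists the elements of the reduction.

**Table 1: The reduction from vertex cover to DPM4.**

| Vertex cover | → | DPM4 |
|---|---|---|
| graph | → | one copy at each internal node of a tree of height $h$ |
| vertex | → | child of the node, with its own supply point |
| edge | → | demand point just out of reach of two children |
| vertex in the cover | → | supply point moved slightly upward |
| minimum cover of size $\tau$ | → | optimal cost proportional to $\tau^h$, within a factor 9 |

## 3 Construction of the hard instances

Let $\tau(G)$ be the size of a minimum vertex cover of $G$. We use the following consequence of the PCP theorem [2, 1]. There is a constant $\alpha_0>1$ such that, given a graph $G_0$ of maximum degree three and an integer $k_0$, it is NP-hard to distinguish $\tau(G_0)\le k_0$ from $\tau(G_0)\ge\alpha_0k_0$.

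We may assume that $G_0$ has $m\le3k_0$ edges, since otherwise the first alternative is impossible. Subdivide each edge twice to obtain $G=(V,E)$. Then $\tau(G)=\tau(G_0)+m$. So it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)\ge\alpha k$, where $k=k_0+m$ and $\alpha=(\alpha_0+3)/4>1$. Put $N=|V|$ and $\tau=\tau(G)$. We have $|E|\le2N$, and we may assume $N\ge24$ and $\tau\ge2$.

Number the old vertices $1,2,\dots$. Separately number the new vertices $1,2,\dots$, giving consecutive numbers to the two on each subdivided edge. Define
$$a_v=\begin{cases}(u,-u,N,N)-(N+2)\mathbf 1&\text{if $v$ is old vertex number $u$,}\\ (N,N,j,-j)-(N+2)\mathbf 1&\text{if $v$ is new vertex number $j$.}\end{cases}$$
For an edge $e=\{v,w\}$, let $b_e$ be the coordinatewise minimum of $a_v$ and $a_w$.

**Lemma 1.** *The points $a_v$ are distinct, and all coordinates of the $a_v$ and $b_e$ are integers in $[-3N,-2]$. We have $b_e\le a_v$ if and only if $v\in e$, and in that case $b_e$ and $a_v$ agree in some coordinate.*

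*Proof.* All vertex numbers are less than $N$, which gives the first sentence. For the second, ignore the common translation. An edge between old vertex $u$ and new vertex $j$ has $b_e=(u,-u,j,-j)$. The first two coordinates exclude every other old vertex, and the last two exclude every other new vertex. An edge between new vertices $j$ and $j+1$ has $b_e=(N,N,j,-j-1)$. The first coordinate excludes all old vertices, and the last two leave only $j$ and $j+1$. In both cases each endpoint shares a coordinate with $b_e$. □

Fix an integer $h\ge1$ and set
$$\Lambda=N^{h+3},\qquad \delta_i=\Lambda^{3i},\qquad\sigma_i=\Lambda^{3i+1},\qquad W=\Lambda^{3h}.$$
Take the complete tree in which the root has height $h$, the leaves have height 0, and each internal node $t$ has a child $tv$ for every $v\in V$. Each node $t$ receives an *anchor* $q_t$, the anchor of the root being the origin. For a node $t$ of height $i\ge1$, define the anchors of its children and its *edge points* by
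$$q_{tv}=q_t+\sigma_{i-1}a_v\quad(v\in V),\qquad z_{te}=q_t+\sigma_{i-1}b_e+\delta_{i-1}\mathbf 1\quad(e\in E).$$
By Lemma 1,
$$q_t-3N\sigma_{i-1}\mathbf 1\le z_{te}\le q_t. \tag{1}$$

The instance is given by three rules.

1. For every non-root node $t$ of height $i$, there are $W/\delta_i$ demand points at $q_t$.
2. For every node $t$ of height $i\ge1$, including the root, and every $e\in E$, there are $\Lambda W/\delta_i$ demand points at $z_{te}$.
3. The number $p$ equals the number of non-root nodes.

The instance has $n=N^{O(h^2)}$ demand points and can be written down in time $N^{O(h^2)}$.

## 4 Lifting of supply points in a hierarchy of cubes

We now describe the algorithm of Theorem 2. Assume $n\ge4$, and set
$$K=\left\lceil\sqrt{\log n/\log\log n}\,\right\rceil,\quad M=\lceil(8n)^{1/K}\rceil,\quad L=1+\ln n,\quad \rho=B/n .$$
Fix a shift $\xi\in[0,\rho M^K)$. For $0\le i\le K$, a *cube of level $i$* is a product of $d$ intervals of the form $(\xi+j\rho M^i,\ \xi+(j+1)\rho M^i]$ with $j\in\mathbb Z$. We use only the at most $n(K+1)$ cubes that contain a demand point.

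A cube $Q$ *serves $x$ at level $j$* if the top corner of $Q$ dominates $x$, and $Q$ is contained in the level-$j$ cube containing $x$. The distance from $x$ to that corner is then at most $d\rho M^j$. The definition gives the following property.

**(∗)** If $Q$ serves $x$ at level $j$, and $j\le j'\le K$, then every cube of level at most $j'$ that contains $Q$ serves $x$ at level $j'$.

A *configuration* consists of a set of *facilities*, a cube $Q_s$ for each facility $s$, and, for each demand point $x$, a facility $s(x)$ and a level $l_x$ at which $Q_{s(x)}$ serves $x$. We call $x$ a *client* of $s(x)$. The *weight* of the configuration is $\sum_xM^{l_x}$. The top corners of its cubes form a solution whose cost is at most $d\rho$ times the weight.

**Lemma 2.** *One can list polynomially many shifts such that, for at least one of them, some configuration with at most $p$ facilities has weight at most $T=6KMn$.*

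*Proof.* Fix an optimal solution and choose $\xi$ uniformly. A demand point $x$ at distance $r_x$ from its supply point is separated from it at level $i$ with probability at most $r_x/(\rho M^i)$. Since $\mathrm{OPT}/\rho\le2n$, the probability that any such pair is separated at level $K$ is at most $2n/M^K\le1/4$.

Let $j_x$ be the least level at which $x$ and its supply point share a cube. Summing over the $x$ for which $j_x$ exists,
$$\mathbb E\sum_xM^{j_x}\le n+\sum_x\sum_{i<K}M^{i+1}\frac{r_x}{\rho M^i}\le3KMn .$$
By Markov's inequality, with probability at least $1/4$ all $j_x$ exist and $\sum_xM^{j_x}\le T$. Replace each supply point in use by the smallest cube containing both it and some member of its cluster. This cube serves every member $x$ at level $j_x$.

As $\xi$ varies, the containment and domination relations among cubes and demand points change only when a level-0 boundary meets a demand point. This happens at no more than $dnM^K\le 8dn^22^K$ values. It suffices to list one shift from each open interval into which these values divide the range. □

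Fix a configuration. For $i\le K$, let $s{\uparrow}i$ be the level-$i$ cube containing $Q_s$, or $Q_s$ itself if its level exceeds $i$. A *request* is a pair $(s,i)$ with $0\le i\le K+1$. It proposes to replace $Q_s$ by $s{\uparrow}i$ or, when $i=K+1$, to delete $s$. A *plan* for $(s,i)$ specifies:

1. for every client $x$ of $s$, a new level $l'_x$ with $l_x\le l'_x\le K$;
2. for every client with $l'_x<i$, a *helper*, which is a request $(t,j)$ such that $t\ne s$, $j\le l'_x$, and $t{\uparrow}j$ serves $x$ at level $l'_x$.

A client with $l'_x\ge i$ needs no helper, because $s{\uparrow}i$ serves it at level $l'_x$ by (∗).

We compute a *price* $\pi(s,i)$ for every request, in increasing order of $i$. The price of a plan for $(s,i)$ is
$$\sum_{x:\,s(x)=s}\bigl(M^{l'_x}-M^{l_x}\bigr)+\sum_{\text{distinct helpers }(t,j)}\pi(t,j). \tag{2}$$
Every helper has $j<i$, so its price is already known.

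Minimizing (2) is an uncapacitated facility location problem with nonnegative, non-metric connection costs. The sites are the possible helpers, with their prices as opening costs, together with one free site that stands for having no helper. A connection cost is the least value of $M^{l'_x}-M^{l_x}$ allowed for that choice, or $\infty$ if none is allowed. Hochbaum's greedy algorithm [11] solves such a problem, with at most $n$ clients, within a factor $L$ in polynomial time. We store the plan it returns and let $\pi(s,i)$ be its price. If there is no plan of finite price, then $\pi(s,i)=\infty$.

Given a threshold $\lambda>0$, call $(s,i)$ *cheap* if $\pi(s,i)\le\lambda L^{K+1-i}$. There are two kinds of *move*:

- A *merge at level $i\le K$* consists of two cheap requests $(s,i)$ and $(t,i)$, with $s\ne t$, such that $Q_s$ and $Q_t$ lie in the same cube of level $i$.
- A *deletion*, which has level $K+1$, consists of one cheap request $(s,K+1)$.

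The algorithm starts with one facility for each occupied level-0 cube, at weight $n$. While there are $p+\Delta$ facilities with $\Delta\ge1$, it recomputes all prices, sets
$$\lambda=2A^{K+2}T/\Delta,\qquad\text{where }A=L(K+2), \tag{3}$$
and carries out a move of the lowest available level, as specified in Lemma 6 below. It does this for each listed shift, abandoning a run if no move exists.

## 5 Labeling of squares in the plane

We turn to the algorithm of Theorem 3. Let $0<\varepsilon\le1/2$.

First round every coordinate up to a multiple of $\varepsilon B/(2n)$. This changes the cost of any partition into clusters by at most $\varepsilon B$. Taking $\varepsilon B/(2n)$ as the unit, we have integer coordinates and an optimum of at most $5n/\varepsilon$.

Next let $Z=\lceil100n/\varepsilon\rceil$, and shorten to $Z$ every longer gap between consecutive values of a coordinate. A partition of cost less than $Z$, before or after this change, has no cluster spanning such a gap, so its cost is unaffected. We may now assume that all coordinates lie in $\{0,\dots,U-1\}$, where $U=\Theta(n^2/\varepsilon)$ is a power of two.

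Translate the instance by $(\xi,\xi)$, trying every $\xi\in\{0,\dots,U-1\}$. Let $H=\log(2U)$ and $\eta=\varepsilon/H$. A *square* is a cell of the complete quadtree on the lattice $\{0,\dots,2U-1\}^2$. Its side is one of $1,2,\dots,2^H$, and a square of side 1 is a single lattice point.

For lattice points $x\ne y$, let $\kappa(x,y)$ be the largest side of a square containing exactly one of them, and put $\kappa(x,x)=0$. Then $\|x-y\|_\infty\le2\kappa(x,y)$. If a square $R$ does not contain $x$, then $\kappa(x,y)$ has the same value for all $y\in R$, which we denote by $\kappa(x,R)$.

The *reference heights* of a square $R$ are the height of its bottom row and the heights of its 1st, 2nd, 4th, 8th, … highest demand points. A height is *admissible* for $R$ if it equals $a$ or $a+\lfloor(1+\eta)^j\rfloor$, where $a$ is a reference height and $j\ge0$ is an integer with $(1+\eta)^j\le4U$. There are $(H/\varepsilon)^{O(1)}$ admissible heights.

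**Lemma 3.** *Let $y$ be the height of a row of $R$, and suppose that $u$ demand points of $R$ lie strictly above that row. There are a reference height $a\le y$ and an admissible height $\theta$ such that $y\le\theta\le y+\eta(y-a)$, and at most $u$ demand points of $R$ have height in $(a,y]$.*

*Proof.* Take the least $k\ge0$ with $2^k>u$. Let $a$ be the height of the $2^k$-th highest demand point of $R$, or of the bottom row if there is no such point. Then $a\le y$. At most $2^k-1\le2u$ demand points of $R$ lie above $a$, and $u$ of them lie above $y$. If $y=a$, take $\theta=a$. Otherwise use the least power of $1+\eta$ that is at least $y-a$. □

A *north pointer* of $R$ is a point whose abscissa is that of the left column of $R$ and whose height is admissible for $R$. *East pointers* are defined in the same way, with the coordinates exchanged. A *label* for $R$ gives, for each of the two directions,

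1. a child of $R$, unless $R$ has side 1; and
2. either no pointer, or one pointer of that direction together with a *surcharge* in $\{0,1,2,4,\dots,4U\}$.

Suppose that every square has a label. Starting from the square of a pointer, follow the children chosen for that pointer's direction until a single lattice point is reached. The pointer *belongs* to this lattice point. A lattice point is *open* if some pointer belongs to it, and its supply point is then the coordinatewise maximum of the pointers that belong to it. The labeling is *valid* if at most $p$ lattice points are open, and each pointer's surcharge is at least its distance $D$ to the corresponding supply point.

A square $R$ is *visible* from $x$ if $R=\{x\}$, or if $x\notin R$ and
$$2\,\mathrm{side}(R)\ge\max\{\eta\,\kappa(x,R),\ \varepsilon\,\mathrm{dist}_\infty(x,R)\}.$$
The *charge* of a demand point $x$ is the minimum, over all pointers $v$ in the labels of squares visible from $x$, of $D(x,v)$ plus the surcharge of $v$. By the triangle inequality, a valid labeling yields a solution whose cost is at most the total charge. The algorithm computes a valid labeling of minimum total charge.

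## 6 Sketch of proofs

In the hard instance, the anchors are so heavy that each must keep a supply point nearby, and this uses up all $p$ supply points. A supply point resting on its anchor serves the edge points of its node almost for free. Once it moves up by $\delta_i$, it is too far from them. The supply points of the children must then move up to take over, and the children that do so form a vertex cover. The root has no supply point, so the process starts there and reaches at least $\tau^h$ leaves. This gives a gap of $2^{\Omega(h)}$ with $\log n=O(h^2\log N)$.

The general algorithm faces the same trade-off. With $K$ levels, it loses a factor of about $n^{1/K}$ by rounding distances, and a polylogarithmic factor at each level of covering. Two facts have to be proved. First, the plans used in one move are compatible, because a conflict between them would exhibit a merge at a lower level. Second, a move exists. If there is no merge, each facility is needed as a helper by few others. The total price is then bounded in terms of the optimum, and some deletion must be cheap.

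In the plane, a demand point served by a square that does not contain it lies to the left of that square or below it. It can therefore switch to the highest or the rightmost supply point there. Lemma 3 moves these two extremes to one of polylogarithmically many positions at small cost. For fixed $\varepsilon$, only $O(\log n)$ labels matter on both sides of any square's boundary, so dynamic programming applies.

## 7 Proof details

### 7.1 The lower bound

**Lemma 4.** *The instance of Section 3 satisfies $\tau^hW\le\mathrm{OPT}\le9\tau^hW$.*

*Proof.* For the upper bound, let $C$ be a minimum vertex cover. Mark the root and, recursively, each child $tv$ of a marked node $t$ with $v\in C$. For a non-root node $t$ of height $i$, place a supply point at $q_t+\delta_i\mathbf 1$ if $t$ is marked, and at $q_t$ otherwise. Each marked non-root anchor contributes $4W$, and there are $\tau+\dots+\tau^h\le2\tau^h$ of them.

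If $t$ is unmarked, serve $z_{te}$ from $q_t$. If $t$ is marked, serve it from the supply point of a child $tv$ with $v\in e\cap C$. In both cases the supply point lies between $z_{te}$ and $q_t$. By (1), the copies of $z_{te}$ contribute at most
$$12N\sigma_{i-1}\cdot\Lambda W/\delta_i=12NW/\Lambda .$$
There are at most $2N^{h+1}$ edge points, so together they contribute at most $24W/N\le W$.

For the lower bound, suppose that some solution costs less than $\tau^hW$, and hence less than $\Lambda W/3$. In view of the multiplicities:

- the anchor of each non-root node $t$ of height $i$ is served by a supply point $s_t\ge q_t$ at distance less than $\sigma_i/3$;
- each edge point of a node of height $i$ is served at distance less than $\delta_i$.

For a node $t$ of height $i$, let $R_t$ be the closed $\ell_\infty$-ball of radius $\sigma_i/3$ about $q_t$. It contains $s_t$ and the edge points of $t$, where these exist. Lemma 1 and the inequality $(3N+1)\sigma_{i-1}\le\sigma_i/3$ give two facts.

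(i) For a child $tv$ of $t$, the ball $R_{tv}$ is contained in $R_t$, and all its points are strictly below $q_t$ in every coordinate.

(ii) The balls of two siblings of height $i$ are at $\ell_\infty$-distance at least $\sigma_i/3$.

By (i), $s_t\ne s_{t'}$ when one node is a proper ancestor of the other. By (i) and (ii), the same holds when the nodes are *unrelated*, meaning that neither is an ancestor of the other. So the $p$ points $s_t$ are distinct, and there are no other supply points.

Call a node $t$ of height $i$ *raised* if it is the root, or if $s_t$ exceeds $q_t$ by at least $\delta_i$ in some coordinate. Let $t$ be raised with $i\ge1$, let $e\in E$, and let $s_{t'}$ serve $z_{te}$. Their distance is less than $\delta_i$. This excludes three possibilities:

- $t'=t$, because $z_{te}\le q_t$ and $t$ is raised (the root has no supply point);
- $t'$ is a proper ancestor of $t$, because then $s_{t'}\ge q_t+2\sigma_i\mathbf 1$;
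- $t'$ is unrelated to $t$, because then the distance is at least $\sigma_i/3\ge\delta_i$.

Thus $t'$ lies in the subtree of some child $tv$, and $s_{t'}\in R_{tv}$. Now
$$z_{te}-q_{tv}=\sigma_{i-1}(b_e-a_v)+\delta_{i-1}\mathbf 1 .$$
If $v\notin e$, some coordinate of this vector exceeds $\sigma_{i-1}$, and no point of $R_{tv}$ dominates $z_{te}$. Hence $v\in e$, and by Lemma 1 some coordinate equals $\delta_{i-1}$. Supply points of proper descendants of $tv$ lie below $q_{tv}$, so they cannot dominate $z_{te}$. Therefore $t'=tv$, and $tv$ is raised.

The raised children of each raised internal node thus form a vertex cover. There are at least $\tau^h$ raised leaves, and the anchor of each contributes at least $W$. This contradicts the assumed cost. □

*Proof of Theorem 1.* To make the demand points distinct, number them $j=0,\dots,n-1$ and subtract $j/n^3$ from the first coordinate of point $j$. The cost of every partition into clusters changes by at most 1. For $d>4$, append zero coordinates.

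By Lemma 4, the optimum is at most $10k^hW$ if $\tau\le k$, and at least $(\alpha k)^hW/2$ if $\tau\ge\alpha k$. Any algorithm with ratio less than $\alpha^h/20$ distinguishes the two cases. Recall that $\log n=O(h^2\log N)$.

For (a), take $h$ to be a sufficiently large constant.

For (b), assume $\gamma<1/2$ and take $h=\lceil(\log N)^{1/\gamma}\rceil$. The reduction runs in quasi-polynomial time, and $(\log n)^{1/2-\gamma}=O(h^{1-2\gamma}\sqrt{\log N})=o(h)$.

For (c), start from a 3-SAT formula with $\nu$ variables, so that $N\le\nu^{O(1)}$, and take $h=\lceil\nu^{1/3}\rceil$. Then $\log n=O(\nu^{2/3}\log\nu)$ and $\sqrt{\log n/\log\log n}=O(h)$. For sufficiently small $c$, the approximation algorithm would decide satisfiability in time $2^{o(\nu)}$. □

### 7.2 The algorithm in every dimension

**Lemma 5.** *If $(s,i)$ is cheap, then so are all requests $(s,j)$ with $j<i$, and all helpers in the stored plan for $(s,i)$.*

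*Proof.* Discarding the helpers of clients with $l'_x\ge j$ turns a plan for $(s,i)$ into a plan for $(s,j)$ of no greater price. Hence $\pi(s,j)\le L\pi(s,i)\le\lambda L^{K+1-j}$. A helper has price at most $\pi(s,i)$ and level less than $i$, so it is cheap as well. □

**Lemma 6.** *From a move of the lowest available level, one can compute in polynomial time a configuration with one facility fewer, whose weight is larger by at most $2\lambda L^{K+1}$.*

*Proof.* Let $\mathcal R$ consist of the one or two requests of the move, the helpers in their stored plans, the helpers of those, and so on. All are cheap by Lemma 5. For each facility $s$ occurring in $\mathcal R$, let $i(s)$ be the greatest level with $(s,i(s))\in\mathcal R$.

Simultaneously replace each such $Q_s$ by $s{\uparrow}i(s)$, or delete $s$ if $i(s)=K+1$. Treat the original clients of $s$ according to the stored plan for $(s,i(s))$. Each receives its new level $l'_x$. A client with helper $(t,j)$ is transferred to $t$, and the others stay with $s$. Clients of all other facilities are unchanged.

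Clients that stay are correctly served, by (∗). Consider a client $x$ transferred from $s$ to $t$ through a helper $(t,j)$, so that $l'_x<i(s)$ and $j\le i(t)$. We claim that $i(t)\le l'_x$.

If not, both $(s,l'_x)$ and $(t,l'_x)$ are cheap by Lemma 5. The original cubes $Q_s$ and $Q_t$ both lie in the level-$l'_x$ cube containing $x$. These two requests therefore form a merge at level $l'_x$. But $l'_x<i(s)$, and $i(s)$ is at most the level of the chosen move, a contradiction.

So $t$ is not deleted, and its new cube contains $t{\uparrow}j$ and has level at most $l'_x$. By (∗), it serves $x$ at level $l'_x$.

If the move is a deletion, exactly one facility has disappeared. If it is a merge, its two facilities now have the same cube, and we identify them.

Finally, induction on the level in (2) shows that the price of a request is at least the sum of the weight increases in all stored plans reachable from it. The weight therefore grows by at most the total price of the move's requests, which is at most $2\lambda L^{K+1}$. □

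**Lemma 7.** *Suppose that some configuration with at most $p$ facilities has weight at most $T$. Then every configuration with $p+\Delta$ facilities, $\Delta\ge1$, has a move for the threshold (3).*

*Proof.* Suppose there is no move. Let $s^*(x)$ and $l^*_x$ be the facility and level of $x$ in the configuration of weight at most $T$. Put
$$m_x=\max(l_x,l^*_x),\qquad T_s=\sum_{x:\,s(x)=s}M^{l_x^*},$$
so that $\sum_sT_s\le T$.

*A matching.* Form a bipartite multigraph on the facilities of the two configurations, with one edge $\{s(x),s^*(x)\}$ for each demand point $x$. Scan the edges in nondecreasing order of $m_x$, and select an edge whenever both its ends are still unmatched. For a current facility $s$, let $\mu(s)=m_y$ if $s$ is matched by edge $y$, and $\mu(s)=K+1$ if it remains unmatched. At least $\Delta$ current facilities remain unmatched.

Let $x$ be a client of $s$ with $m_x<\mu(s)$. When $x$ was scanned, $s$ was unmatched and yet $x$ was rejected. So an earlier edge $y$ had matched $s^*(x)$ to a facility $t_x\ne s$, with $\mu(t_x)=m_y\le m_x$. The level-$m_y$ cube containing $y$ contains the cubes of both $t_x$ and $s^*(x)$. It equals $t_x{\uparrow}\mu(t_x)$, and by (∗) it serves $x$ at level $m_x$.

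For every $i\le\mu(s)$, we thus obtain a plan for $(s,i)$. It sets $l'_x=m_x$ and gives the helper $(t_x,\mu(t_x))$ to each client with $m_x<i$. Its first sum in (2) is at most $T_s$, because $M^{m_x}-M^{l_x}\le M^{l_x^*}$.

*Truncated prices.* Let $\varphi(s)=\min\{\lambda,\pi(s,\mu(s))\}$. Since there is no deletion, $\varphi(s)=\lambda$ for every unmatched $s$. Let $k(s)$ be the least level $i$ such that either $i=\mu(s)$ or $(s,i)$ is not cheap. In both cases $\varphi(s)\le\pi(s,k(s))$. Define
$$J(s)=\{t_x:\ s(x)=s,\ m_x<k(s)\}.$$
Then
$$\varphi(s)\le L\Bigl(T_s+\sum_{t\in J(s)}\varphi(t)\Bigr). \tag{4}$$
This is immediate if $\varphi(t)=\lambda$ for some $t\in J(s)$. Otherwise $\varphi(t)=\pi(t,\mu(t))$ throughout $J(s)$, and (4) follows by comparing the stored plan for $(s,k(s))$ with the plan just constructed.

*Each facility is used few times.* Suppose that $t\in J(s)$ because of a client $x$ with $m_x=j<k(s)$. Then $(s,j)$ is cheap. Moreover, $Q_s$ and $Q_t$ lie in the same level-$j$ cube, namely the one containing $x$. For fixed $t$ and $j$, two different such facilities $s$ would form a merge. Hence $t$ belongs to at most $K+1$ sets $J(s)$. Also, $t\in J(s)$ implies $\mu(t)<\mu(s)$.

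Let $\Phi_i$ be the sum of $\varphi(s)$ over the facilities with $\mu(s)\le i$, and let $\Phi_{-1}=0$. Summing (4) gives
$$\Phi_i\le LT+L(K+1)\Phi_{i-1},$$
so $\Phi_i\le A^{i+1}T$ by induction. Thus $\Delta\lambda\le\Phi_{K+1}\le A^{K+2}T$, contrary to (3). □

*Proof of Theorem 2.* Every run makes at most $n$ moves and takes polynomial time. For the shift supplied by Lemma 2, Lemmas 6 and 7 show that the algorithm ends with at most $p$ facilities. The final weight is at most
$$n+\sum_{\Delta=1}^n\frac{4L^{K+1}A^{K+2}T}{\Delta}\le n+4(LA)^{K+2}T\le25KMn\,(LA)^{K+2}.$$
Multiplying by $d\rho\le d\cdot\mathrm{OPT}/n$ bounds the approximation ratio by
$$25\,dKM\bigl(L^2(K+2)\bigr)^{K+2}=d\cdot2^{O((\log n)/K+K\log\log n)}=d\cdot2^{O(\sqrt{\log n\log\log n})}.\qquad\square$$

### 7.3 The planar scheme

In the next lemma, OPT refers to the lattice instance of Section 5.

**Lemma 8.** *For some shift $\xi$, there is a valid labeling of total charge at most $(1+22\varepsilon)\mathrm{OPT}$.*

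*Proof.* Fix an optimal solution $S$ consisting of cluster maxima. Let $s(x)$ serve $x$, and put $r_x=D(x,s(x))$ and $\kappa_x=\kappa(x,s(x))$. Under a uniform shift, squares of side $2^i$ separate $x$ from $s(x)$ with probability at most $r_x/2^i$. So $\mathbb E\,\kappa_x\le Hr_x$, and we can fix a shift for which
$$\eta\sum_x\kappa_x\le\varepsilon\,\mathrm{OPT}. \tag{5}$$

*The labeling.* Squares that miss $S$ have no pointers. In any other square, the *north leader* is the highest point of $S$, with ties broken by a fixed total order. For the north direction, choose the child containing the leader, and the pointer whose height is obtained by applying Lemma 3 to the leader's row. Treat the east direction symmetrically.

A leader of a square is also the leader of the child containing it, so each pointer belongs to its leader. Both pointers of the square $\{t\}$, for $t\in S$, equal $t$. Hence the open points are exactly those of $S$, and the supply point $t^+$ of $t$ dominates $t$. Let $\beta_t=\|t^+-t\|_1$, which is at most $4\eta U\le2U$.

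A pointer $v$ of a square of side $\ell$ with leader $t$ satisfies
$$D(v,t^+)\le\ell-1+\beta_t\le4U .$$
Give it the least valid surcharge, which is at most $2D(v,t^+)$.

*The charge of one point.* If $x=s(x)$, put $t(x)=x$. The charge of $x$ is then at most $2\beta_x$.

Otherwise let $\ell$ be the largest power of two not exceeding $\max\{1,\eta\kappa_x,\varepsilon\|s(x)-x\|_\infty\}$, and let $R$ be the square of side $\ell$ containing $s(x)$. Since $\ell\le\kappa_x$, the square $R$ does not contain $x$. It is visible from $x$, and $\ell-1\le\eta\kappa_x+\varepsilon r_x$.

As $x\le s(x)$, the point $x$ lies to the left of $R$ or below it. If it lies to the left, let $t=t(x)$ and $v$ be the north leader and north pointer of $R$. Otherwise take the east ones. In either case $x\le t$, $x\le v\le t^+$, and $\kappa(x,t)=\kappa_x$. The charge of $x$ is at most
$$D(x,v)+2D(v,t^+)=D(x,t^+)+D(v,t^+)\le r_x+3(\ell-1)+2\beta_t .$$
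With (5), the total charge is at most
$$(1+6\varepsilon)\mathrm{OPT}+2\sum_x\beta_{t(x)}. \tag{6}$$

*The total displacement.* We bound the vertical part of $\sum_x\beta_{t(x)}$. For each $t\in S$, choose a square $R_t$ with north leader $t$ whose north pointer has the height of $t^+$. Let $a_t$ and $u_t$ be the quantities of Lemma 3 for this square. Writing heights with subscript 2,
$$t^+_2-t_2\le\eta(t_2-a_t)\le\eta\,\mathrm{side}(R_t).$$

Consider a point $x$ with $t(x)=t$. If $x\notin R_t$, then $\mathrm{side}(R_t)\le\kappa_x$. If $x_2\le a_t$, then $t_2-a_t\le t_2-x_2\le2\kappa_x$. Points of these two kinds contribute at most $2\eta\sum_x\kappa_x$ in total.

Every other point with $t(x)=t$ lies in $R_t$ and has height in $(a_t,t_2]$, so there are at most $u_t$ of them. They contribute at most $\eta\sum_tu_t\,\mathrm{side}(R_t)$. Each of the $u_t$ demand points $z\in R_t$ that are higher than $t$ is served from outside $R_t$, so $\mathrm{side}(R_t)\le\kappa_z$. The squares $R_t$ are distinct, and those containing a given $z$ have distinct sides, all powers of two. Hence $\sum_tu_t\,\mathrm{side}(R_t)\le2\sum_z\kappa_z$.

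The vertical part is therefore at most $4\eta\sum_x\kappa_x\le4\varepsilon\,\mathrm{OPT}$. The same holds for the horizontal part, and (6) gives the lemma. □

**Lemma 9.** *A valid labeling of minimum total charge can be found in time $(H/\varepsilon)^{O(H/\varepsilon^2)}$.*

*Proof.* The *scope* of a lattice point $z$ consists of the squares that contain $z$ or are visible from it. It includes $O(1/\varepsilon^2)$ squares of each side. The labels in this scope determine whether $z$ is open, whether the pointers belonging to $z$ have valid surcharges, and the charges of the demand points at $z$.

The *interface* of a square $Q$ consists of the squares that lie both in the scope of a point of $Q$ and in the scope of a point outside $Q$. At most $H$ of them properly contain $Q$. Any other member $R$ is contained in $Q$ or disjoint from it, and so is visible from a point $x$ on the other side of the boundary of $Q$. Then $\kappa(x,R)\ge\mathrm{side}(Q)$. Thus $R$ has side $\ell\ge\eta\,\mathrm{side}(Q)/2$ and lies within distance $2\ell/\varepsilon$ of that boundary.

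For each $\ell$ there are $O(\mathrm{side}(Q)/(\varepsilon\ell)+1/\varepsilon^2)$ such squares. Summing over $\ell$, the interface has size
$$O\bigl(1/(\varepsilon\eta)+H/\varepsilon^2\bigr)=O(H/\varepsilon^2).$$

For each square $Q$, each labeling of its interface, and each $k\le p$, tabulate the minimum total charge of the demand points in $Q$, subject to $Q$ having exactly $k$ open points and valid surcharges at all of them. For a square of side 1, enumerate the labelings of its scope. For a larger square, enumerate the labelings of the union of its children's interfaces and the divisions of $k$ among the children. This is correct because the union contains the interface of $Q$ and every square whose label affects more than one child.

There are $O(U^2)$ squares, each with $(H/\varepsilon)^{O(1)}$ possible labels, and $p<n$. The time bound follows. □

*Proof of Theorem 3.* Lemmas 8 and 9 give a partition of the lattice instance into at most $p$ clusters, with cost within a factor $1+22\varepsilon$ of its optimum. This cost is at most $60n/\varepsilon<Z$, so restoring the shortened gaps does not change it. In the original instance the partition costs at most
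$$(1+22\varepsilon)(\mathrm{OPT}+\varepsilon B)+\varepsilon B\le(1+35\varepsilon)\mathrm{OPT}.$$
Rescale $\varepsilon$. For fixed $\varepsilon$ we have $H=O(\log n)$, and the time in Lemma 9 is $n^{O(\log\log n)}$. □

## 8 Conclusions and Future Work

Under the Exponential Time Hypothesis, Theorems 1 and 2 determine the logarithm of the best polynomial-time ratio for DPM$d$ to within a factor $O(\log\log n)$, for every fixed $d\ge4$. The same conclusion holds for the directional Euclidean distance, which differs from the rectilinear one by a factor of at most $\sqrt d$. By Theorem 3, the planar problem is not APX-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

Our planar scheme is not polynomial, and we do not know whether the factor $\log\log n$ can be removed from its exponent. We also do not settle the three-dimensional case, where Theorem 2 applies but the representation of Lemma 1 does not. Finally, both algorithms count repeated demand points individually, so they give no comparable guarantee for demand weights written in binary.
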